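# How Many Consecutive Transitions Replace Double Sampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimizing the squared Bellman residual requires two independent successors of each state, and a trajectory supplies one. Existing remedies use a min-max objective, an independent second sample or a learned model, or they accept a bias. We ask whether a fixed window of consecutive transitions admits a model-free loss whose minimizer is exactly the value function, and we determine how long the window must be.

Consider MDPs with $S$ states and $A$ actions in which every state reaches a reference state within $m$ steps and is reached from it within $n$ steps. Windows of $m+n+2$ transitions admit an exact loss with $SA+S$ parameters, for both policy evaluation and control. With one transition fewer, every loss satisfying a mild regularity condition needs $\Omega(S^2A/(m+n))$ parameters. For fixed $m$ and $n$, the $S$ auxiliary parameters can be removed with windows of length $O(S)$, and for smooth losses this order is necessary.

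## 1 Introduction

Supervised learning rests on losses whose expectation is minimized by the quantity to be learned. For value functions the natural candidate is the squared Bellman residual. Its unbiased estimation needs two independent successors of the same state, which is known as the *double sampling* problem (Baird, 1995; Sutton and Barto, 2018, Ch. 11). Temporal-difference learning avoids the second sample, but its update is in general not the gradient of any objective (Barnard, 1993).

Several ways around the problem are known. One can fit the transition model, using order $S^2A$ parameters. One can introduce an adversary and solve a min-max problem (Antos et al., 2008; Dai et al., 2018). One can also pair independently sampled transitions (Feng et al., 2019), although transitions from a common trajectory are dependent. A fourth approach looks further along the trajectory, through multi-step returns or by using a later step in place of the second sample (Zhu and Ying, 2020). It keeps both the small parameter count and ordinary minimization, but it is biased. To our knowledge, it has remained open whether a finite window can remove this bias.

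In this paper we answer the question for finite MDPs. Let $R$ bound the number of steps needed to travel between two states through a reference state. We show that $R+2$ consecutive transitions give an exact loss with $SA+S$ parameters. With $R+1$ transitions and fixed $R$, a loss needs as many parameters as the model, up to a constant. For example, if every state can reset and a reset can lead to every state, four transitions suffice and three do not. We also locate, up to a constant factor for fixed $R$, the window length at which no auxiliary parameter is needed.

Technically, the upper bound takes its second sample from a return to the first state. This biases the first sample, since some successors return more readily than others. After a learned reweighting, the bias is a product of the weight error and the Bellman residual, so the squares of these two errors absorb it. The lower bounds use convex duality for the Bayes risk and a divisibility property of path probabilities.

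## 2 Background

**Windows of a Trajectory.** An MDP has $S$ states, $A$ actions and discount $\gamma\in(0,1)$. Each pair $(s,a)$ determines a joint law of a reward in $[0,1]$ and a next state. A *window* of length $h$ is
$$\omega=(s_0,a_0,r_0,s_1,\dots,a_{h-1},r_{h-1},s_h),\qquad s_0\sim\mu,\quad a_t\sim\pi_0(\cdot|s_t).$$
The start law $\mu$ and the behavior policy $\pi_0$ are unknown and have full support. We write $P$ for the state transition matrix under $\pi_0$.

**Bellman Residual.** For evaluation of a given policy $\pi$, let $V_Q(s)=\sum_a\pi(a|s)Q(s,a)$. For control, let $V_Q(s)=\max_aQ(s,a)$. In both cases define
$$\delta_t=r_t+\gamma V_Q(s_{t+1})-Q(s_t,a_t),\qquad \varepsilon_Q(s,a)=\mathbb E[\delta_0\mid s_0=s,a_0=a].$$
The target $Q^\circ$, which is $Q^\pi$ or $Q^*$, is the unique solution of $\varepsilon_Q=0$. Put $C=1/(1-\gamma)$. Then $Q^\circ\in[0,C]^{SA}$, and $|\delta_t|\le C$ for every $Q$ in this box.

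**Losses and Their Size.** A loss with $k$ parameters is a real function $\ell(\theta;\omega)$ of $\theta\in\Theta\subseteq\mathbb R^k$. Write $L(\theta)=\mathbb E\,\ell(\theta;\omega)$. The loss *recovers* $Q^\circ$ on a class of instances if $L$ has a minimizer in every instance, and one fixed map sends every minimizer to $Q^\circ$. This map may be arbitrary.

Some regularity is needed, since one real number can encode a whole model. We call the loss *admissible* if at least one of the following holds.

- **(C)** $\Theta$ is a countable union of compact sets, each $\ell(\cdot;\omega)$ is continuous, and the minimizer is unique in every instance.
- **(D)** $\Theta$ and each $\ell(\cdot;\omega)$ are definable in an o-minimal expansion of the real field.

Condition (D) covers losses built from finitely many arithmetic operations, comparisons, exponentials and logarithms. It allows discontinuities and multiple minimizers.

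**Round Trips.** Fix a reference state $o$ and integers $m,n\ge1$, and let $R=m+n$. Counting time zero as a visit, define under $P$
$$q(s)=\Pr\nolimits_s(\text{visit }o\text{ within }m\text{ steps}),\qquad \nu(s)=\Pr\nolimits_o(\text{visit }s\text{ within }n\text{ steps}),$$
and put $\nu(s,a)=\nu(s)\pi_0(a|s)$. Let $\mathcal M(m,n)$ be the class of instances with $q>0$ and $\nu>0$ everywhere. No lower bound on these probabilities is assumed.

Let $k(h)$ be the least number of parameters of an admissible loss on windows of length $h$ that recovers $Q^\circ$ on $\mathcal M(m,n)$.

## 3 An Exact Model-Free Loss

### 3.1 Correcting the Return Bias

Let $T_1$ be the first time $t\ge1$ with $s_t=o$, and let $T_2$ be the first time $t\ge T_1$ with $s_t=s_0$. Define
$$E=\{T_1\le m+1\},\qquad E'=E\cap\{T_2\le T_1+n,\ a_{T_2}=a_0\}.$$
On $E'$, the first $R+2$ transitions contain two samples from $(s_0,a_0)$. However, $\mathbf 1_{E'}\delta_0\delta_{T_2}$ does not estimate a squared residual, because it weights the first successor by $q(s_1)$.

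We therefore learn a weight $u\approx1/q$ together with $Q$. For $\lambda\ge1$ and $\Lambda=\lambda^2C^2$, define
$$\ell(Q,u;\omega)=\mathbf 1_{E'}\,u(s_1)\,\delta_0\,\delta_{T_2}+\Lambda\big(\mathbf 1_E\,u(s_1)^2-2u(s_1)\big)\tag{1}$$
on $[0,C]^{SA}\times\mathbb R^S$. The second term is the least-squares objective for importance weights of Kanamori et al. (2009). With $e_u=qu-1$, we measure the two errors by
$$\mathcal B(Q)=\mathbb E\big[\nu(s_0,a_0)\,\varepsilon_Q(s_0,a_0)^2\big],\qquad \mathcal U(u)=\mathbb E\big[e_u(s_1)^2/q(s_1)\big].$$

**Theorem 1 (Exact loss).** *Let $h\ge R+2$, $\theta=(Q,u)$ and $\theta^\circ=(Q^\circ,1/q)$. In every instance of $\mathcal M(m,n)$, the loss (1) satisfies*
$$L(\theta)-L(\theta^\circ)=\mathcal B(Q)+\Lambda\,\mathcal U(u)+\mathbb E\big[\nu(s_0,a_0)\,\varepsilon_Q(s_0,a_0)\,e_u(s_1)\,\delta_0\big].\tag{2}$$
*The last term is at most $(\mathcal B(Q)+\Lambda\mathcal U(u))/(2\lambda)$ in absolute value, and $\theta^\circ$ is the unique minimizer. For policy evaluation with $\lambda\ge2$, moreover,*
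$$\langle\nabla L(\theta),\theta-\theta^\circ\rangle\ge\mathcal B(Q)+\Lambda\,\mathcal U(u),\tag{3}$$
*so $L$ has no other stationary point on its domain.*

The last term of (2) vanishes when either $Q$ or $u$ is correct. This is the product form of bias that Tang et al. (2020) obtained for doubly robust value estimation. Here it allows both functions to be trained by minimization, with no adversary.

**Function Approximation.** Identity (2) holds pointwise in $Q$. If $(\widehat Q,\widehat u)$ minimizes $L$ over $\mathcal F\times\mathbb R^S$ for any class $\mathcal F\subseteq[0,C]^{SA}$, then
$$\mathcal B(\widehat Q)\le\frac{2\lambda}{2\lambda-1}\,\inf_{Q\in\mathcal F}\mathcal B(Q),$$
as one sees by comparing with $(Q,1/q)$. Neither realizability nor Bellman completeness of $\mathcal F$ is required.

**Use on a Single Trajectory.** The average of (1) over the sliding windows of one trajectory is unbiased for $L$, with $\mu$ the average law of the windows' first states. The guarantee therefore needs no stationarity or mixing assumption, provided this average law has full support.

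### 3.2 Removing the Auxiliary Function

A longer window can itself supply an unbiased signed estimate of a common multiple of $1/q$.

**Theorem 2 (Unbiased squared residual).** *Let $h\ge(R+1)S+1$. There is a continuous, piecewise quadratic loss $\ell(Q;\omega)$ such that, in every instance of $\mathcal M(m,n)$,*
$$\mathbb E\,\ell(Q;\omega)=c_0\,\mathcal B(Q)\qquad\text{for all }Q\in\mathbb R^{SA},$$
*where $c_0>0$ depends on the instance but not on $Q$.*

For policy evaluation the expected loss is a strictly convex quadratic. The factor $c_0$ can be exponentially small in $S$, so this is an existence result rather than a practical estimator.

## 4 Window Length and Parameter Count

The window in Theorem 1 cannot be shortened by even one transition.

**Theorem 3 (Short windows).** *Let $S\ge3(R+1)$ and $1\le h\le R+1$. Every admissible loss that recovers $Q^\circ$ on $\mathcal M(m,n)$ has at least $S^2A/(18h)$ parameters. This holds for evaluation and for control. It holds even if $\pi_0$ is known and $\mu$ is either known or promised to be stationary.*

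**Corollary 4.** *For $S\ge3(R+1)$, the number of parameters satisfies:*

| Window length | Number of parameters |
|---|---|
| $1\le h\le R+1$ | $S^2A/(18h)\le k(h)\le SA(S+1)$ |
| $h\ge R+2$ | $SA\le k(h)\le SA+S$ |
| $h\ge(R+1)S+1$ | $k(h)=SA$ |

*In particular, for fixed $R$, $k(h)$ drops from $\Theta(S^2A)$ to $\Theta(SA)$ exactly at $h=R+2$.*

The window in Theorem 2 must also grow linearly in $S$.

**Theorem 5 (Losses without auxiliary parameters).** *Let $A=1$, and consider instances with rewards in $\{0,1\}$ in which every reward and successor pair has positive probability. Let $\ell(V;\omega)$ be $C^\infty$ in $V$ on some nonempty open set of value functions attained by such instances. If the true value function uniquely minimizes the expected loss in every such instance, for every $\mu$ of full support, then $h\ge S-1$.*

**Remark.** A designated reference state is not essential. Suppose only that the transition graph of $P$ has diameter at most $D\ge2$. This class lies in $\mathcal M(D,D)$ for any choice of $o$, and it contains $\mathcal M(1,D-1)$. Hence $2D+2$ transitions give $SA+S$ parameters, while $D+1$ transitions require $\Omega(S^2A/D)$ when $S\ge3(D+1)$. Over all instances with irreducible $P$, windows of length $2S$ give $SA+S$ parameters, and any loss with $O(SA)$ parameters needs $h=\Omega(S)$.

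## 5 Related Work

**Bellman Residual Minimization.** Antos et al. (2008) and Dai et al. (2018) cancel the variance in the squared temporal-difference error with an auxiliary function that is maximized over. Our auxiliary function is minimized over jointly with $Q$. The kernel loss of Feng et al. (2019) is unbiased on pairs of independent transitions. The closest work in aim is that of Zhu and Ying (2020), who replace the second sample with a later increment of the trajectory and bound the resulting bias for smooth dynamics. We treat finite state spaces, obtain zero bias, and determine the window length this requires.

**Elicitation Complexity.** Counting the parameters needed to recover a statistic by risk minimization goes back to Lambert et al. (2008). Frongillo et al. (2016) posed it as a general open problem, and Frongillo and Kash (2021) developed its theory. Casalaina-Martin et al. (2017) showed that several independent observations can reduce the count sharply. Jia (2026) showed, using central moments, that one-observation losses can need arbitrarily more parameters than estimating equations do. These results concern single or independent observations, whereas ours concern consecutive observations of a Markov chain. Our use of Hessian symmetry in Theorem 5 follows Osband (1985) and Barnard (1993).

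**Regeneration.** Splitting a trajectory at returns to a state is classical (Crane and Iglehart, 1975). Asmussen et al. (1992) and Lovász and Winkler (1995) produce exact stationary samples from an unknown chain. These methods use stopping times of unbounded length. Truncating at a fixed length creates the selection bias that Theorems 1 and 2 remove.

## 6 Conclusion

A finite window of a trajectory can replace double sampling exactly. For a fixed round trip $R$, the least window length that permits a model-free loss is $R+2$, and removing all auxiliary parameters from a smooth loss takes length $\Theta(S)$.

Our results concern the existence and size of objectives, and we make no claim of optimal sample complexity. We do not know whether the factor $1/h$ in Theorem 3 is tight when $R$ grows. The hard instances also have zero transition probabilities, and we leave open whether three transitions suffice when all entries of $P$ are positive.

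# Appendix

## A Proof

### A.1 Proof of Theorem 1

The strong Markov property at times $1$, $T_1$ and $T_2$ gives
$$\mathbb E[\mathbf 1_E\mid s_0,a_0,r_0,s_1]=q(s_1),$$
$$\mathbb E[\mathbf 1_{E'}\delta_{T_2}\mid s_0,a_0,r_0,s_1]=q(s_1)\,\nu(s_0,a_0)\,\varepsilon_Q(s_0,a_0).$$
Suppressing arguments, and using $qu^2-2u=(e_u^2-1)/q$, we obtain
$$L(\theta)=\mathbb E[\nu\varepsilon_Q(1+e_u)\delta_0]+\Lambda\,\mathbb E[(e_u^2-1)/q].$$
Since $\mathbb E[\nu\varepsilon_Q\delta_0]=\mathcal B(Q)$ and $L(\theta^\circ)=-\Lambda\mathbb E[1/q]$, identity (2) follows.

Because $\nu\le1$ and $q\le1$, the Cauchy–Schwarz inequality gives
$$C\,\mathbb E[\nu|\varepsilon_Q e_u|]\le C\sqrt{\mathcal B\,\mathcal U}\le\frac{\mathcal B+\Lambda\mathcal U}{2\lambda}.\tag{4}$$
This bounds the last term of (2). Every minimizer therefore has $\mathcal B=\mathcal U=0$. The law of $(s_0,a_0)$ has full support, and so does the law of $s_1$, because $P$ is irreducible. Hence the minimizer is $\theta^\circ$.

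For policy evaluation, $\delta_0$ is affine in $Q$. Let $\delta_0^\circ$ be its value at $Q^\circ$. By (2),
$$L(\theta^\circ+t(\theta-\theta^\circ))-L(\theta^\circ)=t^2(\mathcal B+\Lambda\mathcal U)+t^2\,\mathbb E\big[\nu\varepsilon_Qe_u\big(\delta_0^\circ+t(\delta_0-\delta_0^\circ)\big)\big].$$
The derivative at $t=1$ is $2(\mathcal B+\Lambda\mathcal U)+\mathbb E[\nu\varepsilon_Qe_u(3\delta_0-\delta_0^\circ)]$. Since $|3\delta_0-\delta_0^\circ|\le4C$, (4) shows that it is at least $(2-2/\lambda)(\mathcal B+\Lambda\mathcal U)$. This proves (3). ∎

### A.2 Proof of Theorem 2

Consider two kinds of *tours* starting at $o$. Waiting times may be zero.

- The tour $(b)$ waits at most $n$ steps for state $b$, and then at most $m$ steps for $o$. It succeeds with probability $\nu(b)q(b)$.
- The tour $(b,c)$ waits at most $n$ steps for $b$, requires the next state to be $c$, and then waits at most $m$ steps for $o$. It succeeds with probability $\nu(b)P(b,c)q(c)$.

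A successful tour takes at most $R+1$ transitions and ends at $o$ at a stopping time. So the probability that a prescribed list of tours succeeds in order is the product of their probabilities.

Let $M=\operatorname{diag}(\nu)(I-P)\operatorname{diag}(q)$. Each entry of $M$ is a fixed signed sum of tour probabilities. Expanding the cofactor therefore gives
$$\operatorname{adj}(M)(c,o)=\sum_{\tau}\alpha_{c,\tau}\Pr\nolimits_o(\tau\text{ succeeds}).\tag{5}$$
Here $\tau$ ranges over lists of $S-1$ tours, and the integers $\alpha_{c,\tau}$ do not depend on the instance.

Since $P$ is irreducible, the kernel of $I-P$ consists of the constant vectors. Column $o$ of $\operatorname{adj}(I-P)$ lies in this kernel. Its common value is $\kappa=\det(I-P')$, where $P'$ is $P$ with row and column $o$ deleted. The spectral radius of $P'$ is less than one, so $\kappa>0$. Using $\operatorname{adj}(XY)=\operatorname{adj}(Y)\operatorname{adj}(X)$ and $\nu(o)=1$, we obtain
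$$\operatorname{adj}(M)(c,o)=\frac{c_0}{q(c)},\qquad c_0=\kappa\prod_s\nu(s)q(s)>0.\tag{6}$$

Let $E_\tau$ be the event that the following occur in order:

1. $E$ holds.
2. The tours of $\tau$ succeed, starting at time $T_1$.
3. The chain visits $s_0$ within $n$ further steps, and takes action $a_0$ at the first such visit. Call this time $T_\tau$.

Define
$$\ell(Q;\omega)=\delta_0\sum_\tau\alpha_{s_1,\tau}\,\mathbf 1_{E_\tau}\,\delta_{T_\tau}.$$
This loss uses at most $1+m+(S-1)(R+1)+n+1=(R+1)S+1$ transitions. By (5), (6) and the strong Markov property, its expectation given the first transition is
$$\delta_0\cdot q(s_1)\cdot\frac{c_0}{q(s_1)}\cdot\nu(s_0,a_0)\,\varepsilon_Q(s_0,a_0).$$
Taking expectations gives $c_0\mathcal B(Q)$. ∎

### A.3 Flat Directions of the Bayes Risk

For a convex function $G$, let $D_p$ be the set of vectors $v$ such that $G$ is affine on $[p-\eta v,p+\eta v]$ for some $\eta>0$. A supporting hyperplane at $p$ touches $G$ along all such segments, and hence on their convex hull. So $D_p$ is a linear subspace, and $G$ is affine near $p$ in $p+D_p$.

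We use three facts about o-minimal structures (van den Dries, 1998). A definable function on an open set is $C^2$ on a dense open subset. Definable maps do not increase dimension. A definable family of nonempty sets has a definable selection.

**Lemma 6.** *Let instances with binary rewards be indexed by $p$ in a nonempty open convex subset of $\mathbb R^N$, and suppose that the law of the window is affine in $p$. Suppose an admissible loss with $k$ parameters recovers $Q^\circ$, and let $G(p)=-\min_\theta L(\theta,p)$. Then $G$ is convex, and $Q^\circ$ is constant on every segment on which $G$ is affine. Moreover, on some open ball, $G$ is $C^1$ and $\dim D_p\ge N-k$ at every point.*

*Proof.* The function $G$ is a maximum of affine functions. If it is affine on a segment, a minimizer for the midpoint is a minimizer along the whole segment. So $Q^\circ$ is constant there.

*Case (C).* Write $\Theta$ as a union of compact sets $\Theta_l$, and let $\theta(p)$ be the minimizer. By compactness and uniqueness, each set $\{p:\theta(p)\in\Theta_l\}$ is relatively closed, and $\theta(\cdot)$ is continuous on it. By Baire's theorem one of these sets contains a ball. On that ball the slope of $-L(\theta(p),\cdot)$ is a continuous selection of subgradients, so $G$ is $C^1$.

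Let $W$ be any subspace of dimension $k+1$. By the Borsuk–Ulam theorem, $\theta(\cdot)$ agrees at two antipodal points of a small sphere around $p$ in $p+W$. Then $G$ is affine between these points, so $D_p\cap W\ne\{0\}$. Hence $\dim D_p\ge N-k$.

*Case (D).* The function $G$ is definable. On some ball it is therefore $C^2$, with Hessian of constant rank $r$. The gradient $\nabla G(p)$ equals the slope of $-L(\theta,\cdot)$ for any minimizer $\theta$. So the image of $\nabla G$ lies in a definable image of $\Theta$, and $r\le k$.

By the constant rank theorem, the level sets of $\nabla G$ are manifolds of dimension $N-r$. They are convex, and $G$ is affine on each of them. Hence $\dim D_p\ge N-k$. ∎

**Lemma 7.** *Let $G$ be convex and $C^1$ on an open ball of pairs $p=(X,y)$, where $X$ is a matrix with $w$ columns and $y\in\mathbb R^w$. Suppose that $y$ and $Xy$ are constant on every segment on which $G$ is affine. Then $D_p=\{0\}$ for some $p$.*

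*Proof.* By assumption, every element of $D_p$ has the form $(Z,0)$ with $Zy=0$. Suppose that $D_p\neq\{0\}$ for all $p$.

*Step 1: flat segments of uniform length.* Consider points at distance at least $2\eta$ from the boundary of the ball. Let $F(d,\eta)$ be the set of those that are the center of a $d$-dimensional disc of radius $\eta$ on which $G$ is affine. These sets are closed, and $\{p:\dim D_p\ge d\}=\bigcup_lF(d,1/l)$.

By Baire's theorem some $F(1,\eta)$ has nonempty interior. Take the largest $d$ for which some $F(d,\eta)$ has nonempty interior. By Baire's theorem again, this interior contains a point $p_0=(X^0,y^0)$ at which $D:=D_{p_0}$ has dimension exactly $d$. As $p\to p_0$, the direction spaces of the discs at $p$ converge to $D$, because any limit of these discs is a flat disc at $p_0$.

Choose $v=(Z,0)\in D$ with some entry $Z_{ij}=1$. Choose a complement $W_0$ of $D$ that lies in the hyperplane $\{X_{ij}=0\}$ and contains the coordinate direction of $y_j$. This is possible because $D$ is not contained in the hyperplane and does not contain that direction. Let $W$ be the subspace of $W_0$ on which $y_l=0$ for all $l\ne j$.

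For small $z\in W$, the direction space of the disc at $p_0+z$ is a graph over $D$. It thus contains a vector $v+B(z)$ with $B(z)\in W_0$ and $|B(z)|\le1$. The $y$-part of this vector is zero, so $B(z)\in W$. Fix $0<\rho<\eta$ such that this holds whenever $|z|\le\rho$, and put $\tau=\eta/(|v|+1)$. Then $G$ is affine on each segment
$$\{p_0+z+t(v+B(z)):|t|\le\tau\}.\tag{7}$$

Define $\sigma,\beta\in W$ by $\sigma\cdot(X,y)=y_j$ and $\beta\cdot(X,y)=(Xy^0)_i$ for $(X,y)\in W$. Note that $\sigma\ne0$. At $p_0+z$ we have $y=y^0+(\sigma\cdot z)e_j$, where $e_j$ is the $j$-th coordinate vector. The matrix part of $v+B(z)$ annihilates this $y$ and has $(i,j)$ entry equal to one. Reading row $i$ and using $Zy^0=0$ gives the second of the identities
$$\sigma\cdot B(z)=0,\qquad\beta\cdot B(z)=-\sigma\cdot z.\tag{8}$$
The first holds because $B(z)$ has zero $y$-part.

*Step 2: conjugates.* For $\xi\in W$, define the Lipschitz convex functions
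$$\phi_0(\xi)=\max_{z\in W,\,|z|\le\rho}\{\xi\cdot z-G(p_0+z)\},\qquad\phi_1(\xi)=\max_{z\in W,\,|z|\le\rho+\tau}\{\xi\cdot z-G(p_0+\tau v+z)\}.$$
Let $O$ be the open set of $\xi$ for which all maximizers in $\phi_0$ satisfy $|z|<\rho$.

We claim that $O$ is nonempty. The point $(0,G(p_0))$ lies outside the closed convex set
$$\operatorname{conv}\{(z,c):z\in W,\ |z|=\rho,\ c\ge G(p_0+z)\}.$$
Otherwise $G$ would be affine on a segment in $p_0+W$ with midpoint $p_0$, contradicting $D\cap W=\{0\}$. Separation gives an affine function of $z$ that is at most $G(p_0+z)$ on the sphere and exceeds $G(p_0)$ at $z=0$. Its slope belongs to $O$.

Let $\xi\in O$ have maximizer $z$. Then $\xi$ is the orthogonal projection of $\nabla G(p_0+z)$ onto $W$. The gradient of $G$ is constant along (7), so $z+\tau B(z)$ is a maximizer in $\phi_1(\xi)$.

Put $\psi=(\phi_1-\phi_0)/\tau$. At almost every $\xi\in O$, both conjugates are differentiable, with $\nabla\phi_0=z$ and $\nabla\psi=B(z)$. By (8),
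$$\partial_\sigma\psi=0,\qquad\partial_\beta\psi=-\partial_\sigma\phi_0$$
almost everywhere on $O$. The functions are Lipschitz, so these identities also hold for distributional derivatives. Therefore $\partial_\sigma^2\phi_0=-\partial_\beta\partial_\sigma\psi=0$ on $O$.

It follows that $\phi_0$ is affine on short segments in $O$ parallel to $\sigma$. A maximizer $z$ for $\xi\in O$ is then also a maximizer for $\xi+t\sigma$ when $t$ is small. Since $z$ is interior, both $\xi$ and $\xi+t\sigma$ equal the projection of $\nabla G(p_0+z)$. This contradicts $\sigma\neq0$. ∎

### A.4 Proof of Theorem 3

**The instances.** Let $S'=S-R-1$ and $w=\lfloor S'/(2h)\rfloor$. The assumptions give $S'\ge2h$ and $S'\ge2S/3$, so $w\ge S'/(4h)$. The states are:

- a path $x_1,\dots,x_{R-1}$, with $o=x_m$;
- an idle state $\bot$ and a balancing state;
- $w$ lanes, where lane $j$ consists of $b_{j,1},\dots,b_{j,h}$;
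- the remaining $S'-wh\ge S'/2$ states, called sources.

From every state and action, the process jumps to $x_1$ with probability $1/2$ and receives reward zero. Otherwise it makes the following move, with reward zero unless stated.

- A path state moves to the next path state. The last one, $x_{R-1}$, moves to a uniformly random state.
- A lane state moves to the next state of its lane. The last one, $b_{j,h}$, moves to $\bot$ with a Bernoulli$(y_j)$ reward.
- The state $\bot$ stays where it is.
- A source $i$ under action $a$ moves to $b_{j,1}$ with probability $X_{(i,a),j}$, and to $\bot$ with the remaining probability.
- The balancing state moves to $b_{j,1}$ with probability $\frac1{2w}-\sum_{i,a}\pi_0(a|i)X_{(i,a),j}$, and to $\bot$ with the remaining probability.

The entries of $X$ range over $(0,1/(2wS))$, and those of $y$ over $(0,1)$. The path shows that every instance lies in $\mathcal M(m,n)$. The family has dimension
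$$N\ge A\cdot\frac{S'}2\cdot w\ge\frac{AS'^2}{8h}\ge\frac{S^2A}{18h}.$$

**The stationary law is constant.** Sources and the balancing state are entered only by the uniform move from $x_{R-1}$. Under the stationary law of any one instance, they therefore have equal mass. By the definition of the balancing state, their total flow into each $b_{j,1}$ and into $\bot$ does not depend on $X$. The matrix $P$ does not depend on $y$. So the same law is stationary in every instance, and in both cases of the theorem $\mu$ is fixed over the family.

**The window law is affine.** Call a transition $(s,a,r,s')$ *variable* if its probability depends on $(X,y)$. This dependence is affine. A variable transition starts at a source, the balancing state or some $b_{j,h}$, and it ends at $\bot$ or some $b_{j,1}$.

Going from the end of one variable transition to the start of another takes $h-1$ steps along a lane, or at least $R\ge h-1$ steps through the path. A possible trajectory with two variable transitions thus has length at least $h+1$. The probability of each window of length $h$ is therefore affine in $(X,y)$.

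**The target determines $y$ and $Xy$.** Let $V=V_{Q^\circ}$. All actions coincide outside the sources, and the jump to $x_1$ contributes the same term to every Bellman equation. Subtracting the equation at $\bot$ gives, for both evaluation and control,
$$V(b_{j,l})-V(\bot)=\tfrac12(\gamma/2)^{h-l}y_j,\qquad Q^\circ(i,a)-V(\bot)=\tfrac12(\gamma/2)^h(Xy)_{(i,a)}.$$

By Lemma 6, the hypotheses of Lemma 7 hold on a ball where $\dim D_p\ge N-k$ everywhere. Lemma 7 gives a point with $D_p=\{0\}$, so $k\ge N$. ∎

### A.5 Proof of Corollary 4

Least-squares estimation of the mean reward and the successor law at each $(s,a)$ uses $SA(S+1)$ parameters. Given Theorems 1–3, it remains to prove $k(h)\ge SA$.

Fix positive transition probabilities, and let the rewards be Bernoulli with means ranging over $(0,1)^{SA}$. The function $Q^\circ$ determines these means, so different instances have disjoint sets of minimizers.

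Under (C), the compactness and Baire argument of Lemma 6 uses only joint continuity of $L$. It gives a continuous injection from an open subset of $\mathbb R^{SA}$ into $\mathbb R^k$. Under (D), a definable selection of minimizers gives a definable injection. In either case $k\ge SA$. ∎

### A.6 Proof of Theorem 5

Suppose that $h<d:=S-1$, and let $\Omega$ be the open set in the statement.

Describe an instance by the array $p(c,r,j)$, the probability of reward $r$ and successor $j$ from state $c$. Let $\mathcal A$ be the affine space of real arrays with $\sum_{r,j}p(c,r,j)=1$ for each $c$. Write $P(c,j)=\sum_rp(c,r,j)$ and $K=I-\gamma P$. For $V\in\Omega$, define
$$\mathcal A_V=\Big\{p\in\mathcal A:\ \sum_{r,j}p(c,r,j)(r+\gamma V_j)=V_c\ \text{ for all }c\Big\}.$$
The positive arrays form a nonempty relatively open subset of $\mathcal A_V$. Polynomial identities on them therefore extend to all of $\mathcal A_V$.

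Fix a state $s$. A *path polynomial* is a linear combination of the monomials $\prod_{t<h}p(s_t,r_t,s_{t+1})$ with $s_0=s$. The expected loss $L_s(V,p)$ from start state $s$ is a path polynomial with coefficients smooth in $V\in\Omega$. The first-order condition holds for every $\mu$ of full support, so $\nabla_VL_s(V,\cdot)=0$ on $\mathcal A_V$ for each $s$ separately.

**Claim.** *Let $f(V,p)$ be a path polynomial with coefficients smooth in $V\in\Omega$. If $\nabla_Vf(V,\cdot)$ vanishes on $\mathcal A_V$ for every $V\in\Omega$, then so does $\nabla_V^2f(V,\cdot)$.*

We prove the claim in Steps 1–4. Write $F=\nabla_Vf$ and $H=\nabla_V^2f$.

*Step 1: a factorization of $H$.* Let
$$\Delta_{cj}=\frac{\partial}{\partial p(c,1,j)}-\frac{\partial}{\partial p(c,0,j)}.$$
This direction fixes $P$ and raises the mean reward at $c$ at unit rate. The difference $\Delta_{cj}-\Delta_{cj'}$ is tangent to $\mathcal A_V$. So on $\mathcal A_V$, the quantity $U_{ic}:=\Delta_{cj}F_i$ does not depend on $j$.

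Let $V(p)$ be the value function of a positive array. Differentiating $F(V(p),p)=0$ along these directions gives $HK^{-1}+U=0$. Hence
$$H=-UK\quad\text{on }\mathcal A_V.\tag{9}$$

*Step 2: a curve in $\mathcal A_V$.* Fix $p\in\mathcal A_V$, and let $t_j(z)=(1+jz)^d$ for $j=1,\dots,S$. These polynomials are pairwise coprime and equal one at $z=0$. By the Vandermonde determinant, they form a basis of the polynomials of degree at most $d$.

For each $c$, the left sides below vanish at $z=0$. So there are real numbers $\alpha_{cj},\alpha'_{cj}$ with
$$t_c-\sum_{r,j}p(c,r,j)t_j=z\sum_j\alpha_{cj}t_j,\qquad V_ct_c-\sum_{r,j}p(c,r,j)(r+\gamma V_j)t_j=z\sum_j\alpha'_{cj}t_j.$$
Put $B(c,1,j)=\alpha'_{cj}-\gamma V_j\alpha_{cj}$ and $B(c,0,j)=\alpha_{cj}-B(c,1,j)$. Define
$$\tilde p=p+zB,\qquad p_z(c,r,j)=\tilde p(c,r,j)\,t_j/t_c.$$
The two identities above say that $p_z\in\mathcal A_V$ wherever it is defined. At $z=0$ it equals $p$.

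*Step 3: $H$ is diagonal.* The factors $t_j/t_c$ telescope along a path. Let $g$ be a path polynomial, and let $g^{(l)}$ collect its paths that end at $l$. Then
$$t_s\,g(p_z)=\sum_lt_l\,g^{(l)}(\tilde p),\qquad t_s\,\frac{t_j}{t_c}\,(\Delta_{cj}g)(p_z)=\sum_lt_l\,(\Delta_{cj}g^{(l)})(\tilde p).\tag{10}$$
The first identity holds for an arbitrary array $\tilde p$. The second follows by differentiating in $\tilde p$ with the $t_j$ held fixed.

By the first identity, $t_sH_{ij}(p_z)$ is a polynomial in $z$ of degree at most $h+d$. By the second, the rational function $\chi_{ic}=t_sU_{ic}(p_z)/t_c$ becomes a polynomial when multiplied by any $t_j$. The $t_j$ are coprime, so $\chi_{ic}$ is itself a polynomial.

Let $\tilde P(c,j)=\sum_r\tilde p(c,r,j)$. By (9),
$$t_sH_{ij}(p_z)=-t_j\sum_c\chi_{ic}\,\big(\mathbf 1\{c=j\}-\gamma\tilde P(c,j)\big).$$
Thus $t_j$ divides the left side. Since $H$ is symmetric, $t_i$ divides it as well. For $i\ne j$, it is then divisible by $t_it_j$, which has degree $2d>h+d$, so it is zero. Setting $z=0$ gives $H_{ij}(p)=0$. Hence $H$ is diagonal on all of $\mathcal A_V$.

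*Step 4: the diagonal vanishes.* The affine map $p\mapsto P$ sends $\mathcal A_V$ onto the real matrices with unit row sums. Fix $i$. Take $p\in\mathcal A_V$ such that $P$ has $S$ distinct complex eigenvalues and the rows $e_i^\top P^l$, $0\le l<S$, are linearly independent. Both conditions say that a polynomial is nonzero, and both hold for a cyclic permutation matrix. Such $p$ are therefore dense in $\mathcal A_V$. Every right eigenvector $v$ of $P$ has $v_i\ne0$.

Choose a line in $\mathcal A_V$ that passes through $p$ at $z=1$ and has transition matrices $I+z(P-I)$. For an eigenvalue $\zeta\ne1$ of $P$ with eigenvector $v$, equation (9) gives along this line
$$H_{ii}(z)\,v_i=-\big(1-\gamma+\gamma z(1-\zeta)\big)\,(U(z)v)_i.$$
So $H_{ii}(z)$ has $d$ distinct complex roots. Its degree is at most $h<d$, so it vanishes identically. Hence $H_{ii}(p)=0$, and density proves the claim.

*Step 5: conclusion.* Apply the claim repeatedly to $L_s$ and its derivatives in $V$. Every derivative of $L_s$ in $V$ of positive order then vanishes at $(V(p),p)$, for all positive $p$ with $V(p)\in\Omega$.

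Now differentiate these identities in $p$ along $\mathcal A$. By induction on the number of derivatives in $p$, all mixed derivatives of $\nabla_VL_s$ vanish at these points. Since $\nabla_VL_s(V,\cdot)$ is a polynomial, it vanishes on all of $\mathcal A$ for every $V\in\Omega$.

This holds for each $s$, so every expected loss is locally constant on $\Omega$. That contradicts uniqueness of the minimizer. ∎
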